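# The Human Fallback in the Long Run: When Worker Mobility Polarizes Skill

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that cannot outbid one another on pay compete for workers through the skill their jobs build. Singh, Ghosh, and Dai (2026) show in a two-period model of AI-assisted work that this competition can redirect engagement from the least skilled workers to the most skilled. We determine where it leads. We study a continuous-time, infinite-horizon version of their model with any finite number of firms, a mature AI technology, a minimum skill standard, and small skill shocks, under two conditions on firms' margins. With strictly convex pay, a single firm moves all workers toward one skill level. When workers are mobile and sort strongly enough, there is instead a tipping point, common to all symmetric Markov equilibria as the shocks vanish. Workers above it rise to the AI frontier, and workers below it fall to the minimum. We characterize the tipping point and give an explicit condition under which both groups are present. Two firms can suffice, even when they are free to pay bonuses. The results follow from a closed-form index that determines which steady states attract and which repel. When the index decreases in skill, workers converge to a common level instead.

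## 1. Introduction

After a period of working with AI-assisted colonoscopy, experienced endoscopists found fewer adenomas when they worked unaided (Budzyń et al. 2025). An employer can guard against such losses by keeping people involved in work that AI could do alone. It pays for this in current output, and the skill it preserves can leave for a rival. Whether an industry retains people who can stand in for its AI, and who those people are, therefore depends on the labor market.

Singh, Ghosh, and Dai (2026), henceforth SGD, identify two reasons to keep a worker engaged. The *fallback motive* values skill for the occasions when AI fails, and it favors the least skilled. The *sorting motive* values skill building as a way to recruit, and it can favor the most skilled. Their engagement reversal compares the first period of a single firm with the last period of a duopoly, in which the worker's value of skill is exogenous. It leaves open whether the reversal is an end effect or a force that compounds over a career. A longer horizon is the first direction they propose.

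Iterating their argument does not answer the question. Without a last period, the value of a job to a worker depends on how later employers will treat her. Its value to a firm depends on a pool of skill that all rivals share. Related dynamic games have a continuum of steady states sustained by different expectations, so it is not clear that the model makes any long-run prediction.

We show that it does. We keep SGD's production function, learning and erosion terms, standardized wages, and logit sorting. We let time be continuous and the horizon infinite, and we allow any finite number of firms. The technology is held at its mature level, and skill is subject to a minimum standard and small shocks. Our results concern all symmetric Markov equilibria as the shocks vanish. They assume that margins are positive and nondecreasing in skill, and that either the sorting motive or the fallback motive is not too weak (Assumptions 1 and 2). There are three findings.

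First, one index, computed directly from the primitives, governs stability. It adds to the fallback motive one sorting gain and one appropriability loss for each rival. A steady state attracts nearby workers if the index is positive there and repels them if it is negative. Each interval on which the index keeps a strict sign contains at most one steady state (Theorem 1).

Second, mobility can turn convergence into polarization. With strictly convex pay, a single firm brings everyone toward the same target. Under sufficiently strong sorting, the index increases in skill and no interior skill level attracts. Workers move away from a unique tipping point, toward either the frontier or the minimum (Theorem 2). In our example, one employer brings everyone below the frontier to skill $0.5$. With two employers, workers below $0.4$ fall to $0.1$ and workers above $0.67$ rise to $0.9$.

Third, weak sorting and competition on pay mark the limits of this outcome. When the index decreases in skill, workers converge (Theorem 3). In a duopoly with weak enough sorting, the firms then have an incentive to divide into a builder and a free-rider near an interior steady state. Bonuses change nothing when margins are below an explicit threshold. When margins are above it and skill is worth building, the game without shocks has an efficient equilibrium.

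Section 2 discusses related work and Section 3 sets out the model. Sections 4 and 5 treat the single firm and worker mobility. Section 6 concludes. All proofs are in the appendix.

## 2. Related Literature

Our question joins three lines of work. The first asks whether AI divides its users into skilled and deskilled groups. Caosun and Aral (2026) obtain such a division from the interaction of skill and AI in production. Aouad, Lykouris, and Zhong (2026) obtain it from differences in the ability to verify AI output. It also arises from adaptive reliance in Huang and Vishnoi (2026) and from persistent imitation in Frigerio et al. (2026). In these models the cause lies in the technology or in user behavior, and employers do not compete. In ours, the same technology and the same workers produce convergence under one employer and polarization under two. The tipping point also differs from that of Skiba (1978), because the single firm's problem is concave.

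The second line asks who pays for portable skill. Becker (1962) argues that competitive firms will not. Stevens (1994) and Acemoglu and Pischke (1999) show how imperfect competition changes that conclusion, and SGD add the sorting motive. We show that the long-run effect of mobility can have opposite signs for different workers in the same market.

The third line studies dynamic games with a shared stock (Fershtman and Nitzan 1991). Their deterministic versions often have a continuum of Markov steady states (Tsutsui and Mino 1990; Battaglini, Nunnari, and Palfrey 2014; Jaakkola and Wagener 2020). We borrow the use of Brownian noise to discipline equilibrium from work such as Harris and Laibson (2013). Our game has two coupled value functions, so we cannot rely on a scalar comparison principle. We use the fact that both marginal values are carried by the same drift, which bounds their ratio, as in the conservation laws of Keyfitz and Kranzer (1980). We then count sign changes in the manner of Sturm.

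## 3. Model

### 3.1. Technology and Skill Dynamics

In SGD, AI capability rises and its failure probability falls within bounded ranges, so both converge. We study the market once the technology has matured, with constant capability $\alpha\in(0,1)$ and failure probability $\pi\in(0,1)$. Time is continuous and all agents discount at rate $r>0$.

A worker has skill $s\in I=[\underline s,\alpha]$, where $\underline s\in(0,\alpha)$ is a minimum standard of competence. Write $x=\alpha-s$ for her gap to the frontier. Engagement $h\in[0,1]$ moves her skill at rate

$$
f=[\,hb-(1-h)a\,]\,x,\qquad a=\gamma(1-\pi),\quad b=\phi\pi(1-\pi),
$$

where $\gamma,\phi>0$ are the rates of erosion and learning. Choosing $h$ is the same as choosing the *drift* $f\in[-ax,bx]$. Skill rises exactly when $h$ exceeds $h^c=\gamma/(\phi\pi+\gamma)$.

### 3.2. Wages and Margins

Every employer pays the wage $W(s)$. With revenue scale $\lambda R>0$ and intervention weight $\delta\in(0,1)$, the employer's margin is

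$$
M=\lambda R\big[(1-\pi)(\alpha-\delta hx)+\pi s\big]-W(s)=m(s)-cf,
$$

where

$$
c=\frac{\lambda R\delta}{\phi\pi+\gamma},\qquad m(s)=\lambda R\big[(1-\pi)\alpha+\pi s\big]-W(s)-cax .
$$

Thus $c$ is the cost of a unit of skill, and $m(s)$ is the margin when skill is held constant. The *fallback motive* is the net return on a unit of skill kept forever,

$$
\mu(s)=m'(s)-rc=\kappa-W'(s),\qquad \kappa=\lambda R\pi+ca-rc .
$$

**Assumption 1.** On $I$, the wage $W$ is $C^2$ with $W'>0$, and $m'\ge0$. The smallest margin, $\underline M=m(\underline s)-cb(\alpha-\underline s)$, is positive.

SGD's assumptions also make margins positive. For convex $W$, the requirement $m'\ge0$ is weaker than the condition $\lambda R\pi\ge W'(\alpha)$ under which they show that engagement rises with skill.

### 3.3. Skill Shocks and the Minimum Standard

Skill follows $ds=f\,dt+\sqrt{2\varepsilon}\,dB$, where $B$ is a Brownian motion, and is reflected at the ends of $I$. Boundary corrections are priced like any other change in skill. Remedial training at $\underline s$ costs $c$ per unit, skill shed at $\alpha$ saves $c$ per unit, and firms share these amounts equally.

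SGD truncate skill at zero and restrict initial skills so that the truncation never binds. An infinite horizon requires a convention at the bottom. Ours keeps the single firm's problem concave, so the boundary does not by itself divide workers.

## 4. The Single-Firm Benchmark

A single firm faces no equilibrium selection problem, so we set $\varepsilon=0$ in this section and require the skill path to remain in $I$.

**Proposition 1.** *Suppose $W$ is strictly convex, and let $s^*$ maximize $m(s)-rcs$ on $I$. The firm engages fully below $s^*$, not at all above $s^*$, and at level $h^c$ at $s^*$. Every worker who starts below the frontier converges to $s^*$. If $\kappa>0$, discounted revenue is maximized by engaging every worker fully.*

This is a most rapid approach path (Spence and Starrett 1975), the stationary form of SGD's targeting rule. Wages are transfers, so the last statement identifies the efficient policy.

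## 5. Worker Mobility

### 5.1. Equilibrium

There are $N\ge2$ identical firms. At each instant, firm $j$ offers a drift $f_j$ and the worker chooses an employer, subject to logit taste shocks of scale $\eta>0$ per unit of time. Let $V(s)$ be her expected discounted wages and $J(s)$ the industry's expected discounted profit on her. Each firm expects the share $J/N$. At skill $s$, the firms therefore play the *instantaneous game*

$$
u_j=\sigma_j\,(m-cf_j)+\frac{J'}{N}\sum_k\sigma_kf_k,\qquad 
\sigma_j=\frac{e^{V'f_j/\eta}}{\sum_k e^{V'f_k/\eta}} . \tag{1}
$$

This is the continuous-time counterpart of SGD's first-period objective. A firm earns the current margin only if it attracts the worker, but it shares in her future whoever employs her now.

A *symmetric Markov equilibrium* is a measurable feasible drift $f(s)$, together with functions $V,J$ that have Lipschitz derivatives, satisfying two conditions. At each interior $s$, the profile in which all firms offer $f(s)$ is a Nash equilibrium of (1). In addition, almost everywhere,

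$$
rV=W+fV'+\varepsilon V'',\qquad rJ=m-cf+fJ'+\varepsilon J'', \tag{2}
$$

with $V'=0$ and $J'=c$ at both ends of $I$.

We write $\nu=(N-1)/\eta$ for the *strength of sorting* and set $C=(N-1)c$.

**Lemma 1.** *Under Assumption 1, a symmetric Markov equilibrium exists for every $\varepsilon>0$. In every such equilibrium and at every interior skill, $V'>0$ and $f$ is the point of $[-ax,bx]$ nearest to $G/(\nu cV')$, where*

$$
G=\nu mV'+J'-Nc .
$$

### 5.2. The Mobility Index

The gain $G$ depends on the firms' behavior at every other skill level. The following *mobility index* depends only on the primitives:

$$
\psi(s)=\mu(s)+(N-1)\left[\frac{m(s)W'(s)}{\eta}-rc\right]
=\kappa-rC+\big(\nu m(s)-1\big)W'(s). \tag{3}
$$

For $N=1$ it is the fallback motive. Each rival adds a sorting gain $mW'/\eta$ and an appropriability loss $rc$.

**Assumption 2.** $\chi\equiv\nu\underline M+\min_I(\mu/W')>0$.

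This holds whenever sorting is strong enough, for example if $\kappa>0$ and $\nu\underline M\ge1$. It holds at every strength of sorting if $\mu\ge0$ on $I$.

For a given equilibrium, define

$$
D=rV-W,\qquad K=\nu m\,(rV-W)+(rJ-m).
$$

Here $D$ measures what the worker gains from her expected skill path relative to standing still. The function $K$ weights that gain by $\nu m$ and adds the industry's gain.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Every sequence of symmetric Markov equilibria with $\varepsilon_n\to0$ has a subsequence along which $(K_n,D_n)$ converges uniformly to a Lipschitz pair $(K,D)$. Every such limit has $K(\alpha)=0$ and the following properties on $(\underline s,\alpha)$.*

*(i) On each compact subset of $\{K>0\}$, the drift $f_n$ is eventually above a positive constant. On each compact subset of $\{K<0\}$, it is eventually below a negative constant. Where $K=0$, it tends to zero. The function $D$ has the same sign as $K$.*

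*(ii) At each of its zeros, $K$ is differentiable and $K'=-\psi$.*

*(iii) Almost everywhere, $K'>-\psi$ on $\{K>0\}$ and $K'<-\psi$ on $\{K<0\}$.*

*The zeros of $K$ are thus the interior steady states. A steady state attracts if $\psi>0$ there and repels if $\psi<0$. An interval on which $\psi$ keeps a strict sign contains at most one.*

Where $\psi>0$, firms would add to a worker's skill if the addition were expected to last. They are content to hold her steady only if later employers would undo part of it, which makes the steady state attracting. Where $\psi<0$, they maintain her only if later employers would amplify any change, which makes it repelling.

### 5.3. Strong Sorting: Skill Polarization

The second expression in (3) shows how mobility changes the role of pay. A single firm treats the wage slope $W'$ as a cost. Under mobility, the same slope also makes skill building attractive to workers, and this role dominates once $\nu m>1$.

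**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\psi$ is strictly increasing. The latter holds whenever $W$ is strictly convex and $(N-1)\,m(\underline s)\ge\eta$. Then there is a tipping point $\hat s\in I$, depending only on the primitives, with the following property. For each compact $Q\subset(\underline s,\alpha)\setminus\{\hat s\}$, there are $\rho,\varepsilon_0>0$ such that every symmetric Markov equilibrium with $\varepsilon<\varepsilon_0$ satisfies*

$$
f\le-\rho\ \text{ on } Q\cap(\underline s,\hat s),\qquad f\ge\rho\ \text{ on } Q\cap(\hat s,\alpha).
$$

*Moreover:*

*(i) $\hat s<\alpha$ if and only if $\psi(\alpha)>0$.*

*(ii) If $\hat s<\alpha$, then $\int_{\hat s}^\alpha\psi>0$. If $\hat s$ is interior, then also $\psi(\hat s)<0$. In particular, $\hat s$ is interior whenever*

$$
\int_{\underline s}^{\alpha}\psi\le0<\psi(\alpha). \tag{4}
$$

*(iii) If $\hat s<\alpha$, the drift converges on $(\hat s,\alpha)$ to $f=\min\{bx,\ K/(C+\nu cD)\}$, where $(K,D)$ is the unique solution of*

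$$
K'=\frac{rK}{f}-rC-\psi+\nu m'D,\qquad D'=\frac{rD}{f}-W' \tag{5}
$$

*that tends to $(0,0)$ at $\alpha$ and has $K\ge\chi D>0$. The tipping point is the first zero of $K$ below $\alpha$, or $\underline s$ if there is none.*

Consequently, a worker who starts in $(\hat s,\alpha)$ is close to the frontier at any sufficiently late fixed date, with probability tending to one as $\varepsilon\to0$. A worker who starts in $(\underline s,\hat s)$ is close to the minimum. The engagement reversal thus holds between stationary policies in the same environment. A single firm engages above $h^c$ only below its target, whereas the market does so only above its tipping point.

The reason no intermediate level attracts is as follows. An attracting steady state needs $\psi\ge0$, so an increasing index is positive everywhere above it. Workers just above it must be declining, so $K<0$ there. By Theorem 1(iii), $K$ then keeps falling all the way to the frontier. But erosion vanishes at the frontier, which forces $K(\alpha)=0$.

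Condition (4) is not special. For any strictly convex $W$ satisfying Assumption 1, the function $mW'$ is strictly increasing. If $\eta rc$ lies strictly between its average on $I$ and its value at $\alpha$, then (4) and all hypotheses of Theorem 2 hold for every sufficiently large $N$. Two firms can also suffice.

**Example 1.** Let $W(s)=s^2$, $I=[0.1,0.9]$, $\pi=0.2$, $\phi=1.5$, $\gamma=0.1$, $\delta=0.5$, $\lambda R=10$, and $r=0.16$. Then $c=12.5$, $\kappa=1$, $m(s)=6.3+3s-s^2$, and $\underline M=4.19$. A single firm's target is $s^*=0.5$.

Now let $N=2$ and $\eta=4.5$. Then $\chi>0.48$ and $m(\underline s)=6.59>\eta$, so Theorem 2 applies, with

$$
\psi(s)=-1+2s\,\big(m(s)/4.5-1\big).
$$

Since $\int_{0.4}^{0.9}\psi=-0.0145$ and $\psi(0.67)>0$, the tipping point lies in $(0.4,0.67)$. Because $\kappa>0$, it would be efficient to engage fully every worker whom this market lets decline.

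**Corollary 1.** *Suppose the hypotheses of Theorem 2 hold and $W$ is strictly convex.*

*(i) Relative to the single-firm benchmark, and for all sufficiently small $\varepsilon$, mobility strictly lowers the discounted wages of a worker with $\underline s<s<\min\{\hat s,s^*\}$. It strictly raises those of a worker with $\max\{\hat s,s^*\}<s<\alpha$.*

*(ii) If the minimum standard is raised to any level in $[\hat s,\alpha)$, the tipping point of the new market is the standard itself. Every worker strictly above the standard then moves toward the frontier.*

The two dimensions of AI progress enter the index differently. Capability raises $m$ and leaves $m'$ unchanged, so it raises $\psi$ at every skill. For reliability, note that

$$
\psi(\alpha)=\lambda R\left[\pi-\delta\,\frac{Nr-\gamma(1-\pi)}{\phi\pi+\gamma}\right]+\big(\nu[\lambda R\alpha-W(\alpha)]-1\big)W'(\alpha).
$$

This increases in $\pi$ whenever $Nr\ge\gamma+\gamma^2/\phi$, so a more reliable AI can eliminate the rising group. In Example 1, lowering $\pi$ to $0.15$ preserves the hypotheses of Theorem 2 and gives $\psi(\alpha)\approx-0.64$. Every worker below the frontier then declines.

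### 5.4. Weak Sorting: Convergence and Specialization

If $W''>0$ on $I$ and $\nu$ is small, then $\psi'=(\nu m-1)W''+\nu m'W'$ is negative, and the pattern is reversed.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\psi$ is strictly decreasing. For every limit in Theorem 1, there is $\tilde s\in I$ such that $K>0$ on $(\underline s,\tilde s)$ and $K<0$ on $(\tilde s,\alpha)$, so that workers move toward $\tilde s$. If $\psi(\alpha)<0\le\int_{\underline s}^\alpha\psi$, then $\tilde s$ is interior and*

$$
\int_{\tilde s}^\alpha\psi<0\le\psi(\tilde s).
$$

When $\mu\ge0$ on $I$, a single firm would take everyone to the frontier. An interior $\tilde s$ is then Becker's underinvestment in long-run form.

SGD show by example that identical firms can divide into a skill builder and a free-rider. The next result locates this incentive in the long run.

**Proposition 2.** *Suppose Assumption 1 holds, and evaluate game (1) at the continuation values of a symmetric Markov equilibrium.*

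*(i) If $\nu\underline M\ge\max_I(\mu/W')$, the game has no asymmetric pure equilibrium at any interior skill.*

*(ii) Let $N=2$, and consider a limit in Theorem 3 with $\tilde s$ interior and $\eta>2m(\tilde s)W'(\tilde s)/(rc)$. For each $s$ slightly below $\tilde s$ and all large $n$, the best response has slope less than $-1$ at the symmetric equilibrium, and the game has an asymmetric equilibrium. In it, the firm that engages less earns more.*

Part (ii) applies for all large $\eta$ if $W''>0$ and $rc\le m'(\alpha)<2rc<\overline{m'}$, where $\overline{m'}$ is the average of $m'$ on $I$.

### 5.5. Competition on Pay

Now let each firm also offer a bonus $\omega_j\ge0$. Its margin falls by $\omega_j$, and its share is proportional to $\exp[(V'f_j+\omega_j)/\eta]$. The values $V$ and $J$ include bonus payments.

**Proposition 3.** *Suppose Assumption 1 holds, and let $M^*=\eta N/(N-1)$.*

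*(i) If $M\le M^*$ at every skill and engagement level, no bonus is paid in any symmetric Markov equilibrium. These equilibria are exactly those of the game without bonuses.*

*(ii) If $\underline M\ge M^*$ and $\kappa>0$, the game with $\varepsilon=0$ (and no boundary conditions in (2)) has a symmetric Markov equilibrium in which every worker is fully engaged.*

In Example 1 the largest margin is $8.19$ and $M^*=9$. That market polarizes even when firms may pay bonuses of any size.

## 6. Concluding Remarks

The engagement reversal is more than an end effect. Under convex standardized pay and strong sorting, it compounds. A technology that leads one employer to equalize skill can lead competing employers to split the same workers between the frontier and the minimum. This suggests a test: holding the technology and pay scale fixed, unaided skill should converge within a captive workforce and can diverge within a mobile one.

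The analysis has limits. It treats a mature technology and does not describe the transition to it. It covers symmetric Markov equilibria with small shocks, and for any fixed positive shock size workers do eventually cross the tipping point. Proposition 2 concerns the instantaneous game and does not construct equilibria with permanent roles. We have not shown that the steady state in Theorem 3 is the same in all limits, or classified markets that violate Assumption 2.

## Appendix: Proofs

*Proof of Proposition 1.* Integration by parts gives

$$
\int_0^\infty e^{-rt}\big[m(s_t)-c\dot s_t\big]dt=cs_0+\int_0^\infty e^{-rt}\big[m(s_t)-rcs_t\big]dt .
$$

The function $m(s)-rcs$ is strictly concave. At every date, the stated policy puts $s_t$ at the reachable point nearest to $s^*$, so it maximizes the integrand at every date. For revenue, replace $m$ by $m+W$. The bracket is then affine with slope $\kappa$, and full engagement maximizes $s_t$ at every date. *Q.E.D.*

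The remaining proofs use the following fact.

**Claim A1.** *Let $\varepsilon>0$, let $f$ be bounded and measurable, and let $g$ be continuous. The problem*

$$
\varepsilon u'=U-fu,\qquad U'=ru-g,\qquad u(\underline s)=u(\alpha)=0
$$

*has a unique solution. If $g\ge0$, then $u\ge0$. If $g>0$, then $u>0$ in the interior.*

*Proof.* Put $F(s)=\int_{\underline s}^s f$ and $w=ue^{F/\varepsilon}$, so that $\varepsilon w'=Ue^{F/\varepsilon}$. Let $g\ge0$, and suppose $u<0$ on a maximal open interval. There $U$ is strictly decreasing. But $w$ is negative inside the interval and zero at its ends, so $U$ must take a negative value before a positive one. This is a contradiction, so $u\ge0$.

If $g>0$ and $u(s_0)=0$ at an interior point, then $w$ has a minimum there. Hence $U(s_0)=0$ and $U'(s_0)<0$, which makes $w$ negative just to the right of $s_0$. This is again a contradiction.

Taking $g=0$ and applying the first part to $\pm u$ gives uniqueness. For the initial value problem with $u(\underline s)=0$, the affine map $U(\underline s)\mapsto u(\alpha)$ is therefore injective, and hence onto. This gives existence. *Q.E.D.*

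*Proof of Lemma 1.* Put $p=V'$, $z=J'-c$, and $E=rJ-m$. Then (2) is equivalent to

$$
\varepsilon p'=D-fp,\quad D'=rp-W',\qquad \varepsilon z'=E-fz,\quad E'=rz-\mu, \tag{A1}
$$

with $p=z=0$ at both ends. In this notation, $G=\nu mp+z-C$ and $K=\nu mD+E$.

Let $\underline\theta$ and $\bar\theta$ be the minimum and maximum of $\mu/W'$ on $I$. Applying Claim A1 to $p$, to $z-\underline\theta p$, and to $\bar\theta p-z$ gives, for any feasible $f$ and at every interior skill,

$$
p>0,\qquad \underline\theta\,p\le z\le\bar\theta\,p . \tag{A2}
$$

Write $q=J'/N$. Let $\bar f_{-j}$ be the share-weighted average of the rivals' drifts, which does not depend on $f_j$. Then

$$
u_j=q\bar f_{-j}+\sigma_j\,\big[m-(c-q)f_j-q\bar f_{-j}\big]. \tag{A3}
$$

The bracket is affine in $f_j$ and is at least $\underline M>0$ at $f_j=\bar f_{-j}$. The share $\sigma_j$ is strictly log-concave in $f_j$. Hence the product is strictly log-concave where it is positive, and the best response is unique. At a symmetric profile, the first-order condition is therefore necessary and sufficient.

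At such a profile, $\partial u_j/\partial f_j=(G-\nu cpf)/N^2$. This decreases strictly in $f$, so (1) has exactly one symmetric equilibrium, given by the stated formula.

For existence, note that the feasible measurable drifts form a convex, weakly compact, and weakly metrizable subset of $L^2(I)$. Map $f$ to the solution of (A1), and then to the drift $Tf$ given by the formula. If $f_k\to f$ weakly, the integrals $F_k$ converge uniformly. In the variables $(w,U)$ of Claim A1, the system depends on $f$ only through $e^{\pm F/\varepsilon}$, so $(p_k,z_k)\to(p,z)$ uniformly. Since $p>0$ in the interior, $Tf_k\to Tf$ pointwise there, and hence weakly. The Schauder–Tychonoff theorem gives a fixed point, which is an equilibrium. *Q.E.D.*

*Proof of Theorem 1.* **Step 1: uniform bounds.** Let $\bar\chi=\nu m(\alpha)+\bar\theta$. By (A2),

$$
\chi p\le G+C\le\bar\chi p . \tag{A4}
$$

Also $G-\nu cp\,bx\ge\chi p-C$, so $f=bx$ wherever $p\ge C/\chi$.

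Because $V$ is an expected discounted wage, $rV\le W(\alpha)$. Hence $D\le x\max W'$. It follows that $\varepsilon p'=D-bxp<0$ at every interior point where

$$
p>\bar p\equiv\max\{C/\chi,\ \max W'/b\}.
$$

Since $p(\underline s)=0$, we have $p\le\bar p$ on $I$.

Thus $p,z,G,D',E'$ are bounded uniformly over $\varepsilon$ and over equilibria. So are $D$ and $E$, because $\int_I D=\int_I fp$ and $\int_I E=\int_I fz$. The Arzelà–Ascoli theorem gives the convergent subsequence. From now on, $D,E,K$ denote the limits. Because $D_n'$ and $E_n'$ converge weak-$*$, the functions $G_n$ have a weak-$*$ limit $\bar G$.

**Step 2: two identities.** Put $\Phi_n=f_n(G_n+C)$. Differentiating $G_n$ and $K_n$ and using (A1) and (3) gives

$$
\varepsilon_nG_n'=K_n-\Phi_n+\varepsilon_n\nu m'p_n, \tag{A5}
$$

$$
K_n'=rG_n-\psi+\nu m'D_n . \tag{A6}
$$

In the limit, $K'=r\bar G-\psi+\nu m'D$ almost everywhere.

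By Lemma 1 and (A4), $f_n$, $G_n$, and $\Phi_n$ have the same sign in the interior, and

$$
|f_np_n|\le\frac{|G_n|}{\nu c},\qquad |\Phi_n|\le\frac{\bar\chi\,|G_n|}{\nu c},\qquad |f_n|\ge\ell\,|G_n|. \tag{A7}
$$

The last bound holds on any compact subset of the interior, with $\ell>0$ independent of $n$, because $p_n$ and $G_n$ are bounded.

Since $\varepsilon_np_n$ and $\varepsilon_nG_n$ tend to zero uniformly, (A1) and (A5) imply that $f_np_n\to D$ and $\Phi_n\to K$ as distributions. The functions $|\Phi_n|$ are at most a constant times $x$, so $K(\alpha)=0$. If $f_n$ has a fixed sign on an interval along some subsequence, then $D$ and $K$ have that weak sign there, and (A4) gives

$$
\chi|D|\le|K|\le\bar\chi|D| . \tag{A8}
$$

We will repeatedly use the following *barrier argument*. Suppose uniformly bounded functions $y_n$ satisfy $\varepsilon_ny_n'\ge\rho>0$ on an interval wherever $y_n\le g$. Then $y_n$ reaches the level $g$ within distance $O(\varepsilon_n)$ of the left end, and never again falls below it on that interval. The same holds with the inequalities reversed.

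**Step 3: points where $K\ne0$.** Suppose $K\ge3\rho>0$ on a compact interior interval. Put $g=\nu c\rho/\bar\chi$. Wherever $G_n\le g$, (A7) gives $\Phi_n\le\rho$, so (A5) gives $\varepsilon_nG_n'\ge\rho$ for large $n$. By the barrier argument, $G_n\ge g$, and hence $f_n\ge\ell g$, except within $O(\varepsilon_n)$ of the left end. The case $K<0$ is symmetric.

This proves the first two statements in (i). By (A8), $D$ has the sign of $K$ wherever $K\neq0$. So does $\bar G$, almost everywhere. Since $m'\ge0$, the limit of (A6) gives (iii).

**Step 4: zeros of $K$.** Let $K(s_0)=0$ at an interior point. Fix $\tau\in(0,C/2)$ with $r\tau/\chi<\min W'$. Choose $\ell$ for a fixed neighborhood of $s_0$, and then $d>0$ so small that $|K|\le\ell\tau^2/4$ on $[s_0-d,s_0+d]$.

On this interval, $|\Phi_n|\ge\ell|G_n|(G_n+C)$. Hence, for large $n$, (A5) gives

$$
\varepsilon_nG_n'\le-\tfrac12\ell\tau^2\ \text{ if } G_n\ge\tau,\qquad
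\varepsilon_nG_n'\ge\tfrac12\ell\tau^2\ \text{ if } -C+\tau\le G_n\le-\tau . \tag{A9}
$$

Let $t_n$ be the first point of $[s_0-d,s_0]$ at which $G_n\ge-C+\tau$, with $t_n=s_0$ if there is none.

Suppose $t_n\to s_0$ along a subsequence. To the left of $t_n$ we have $f_n<0$ and, by (A4), $p_n<\tau/\chi$. The first fact and (A8) give $D\le0$ on $(s_0-d,s_0)$ and $D(s_0)=0$. The second gives $D'\le r\tau/\chi-W'<0$ there, so $D>0$ on that interval. This is a contradiction.

Thus $\limsup t_n<s_0$. By (A9), $G_n$ cannot fall below $-C+\tau$ after $t_n$. By the barrier argument, it enters $[-\tau,\tau]$ within distance $O(\varepsilon_n)$ and stays there up to $s_0+d$. So $|G_n|\le\tau$ on a fixed neighborhood of $s_0$ for all large $n$. On that neighborhood, (A4), (A6), and (A7) give

$$
|f_n|\le\frac{2\bar\chi\tau}{\nu cC},\qquad |D|\le\frac{\tau}{\nu c},\qquad |K'+\psi|\le\Big(r+\frac{\max m'}{c}\Big)\tau\ \text{ a.e.}
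$$

Since $\tau$ can be arbitrarily small and $\psi$ is continuous, $f_n(s_0)\to0$, $D(s_0)=0$, and $K'(s_0)=-\psi(s_0)$. This completes (i) and proves (ii).

Finally, suppose $\psi>0$ on an interval containing a zero of $K$. Then $K$ crosses downward at that zero. The next zero in the interval would have $K'\ge0$, contrary to (ii). The case $\psi<0$ is symmetric. *Q.E.D.*

**Claim A2.** *For any limit in Theorem 1, the following convergence is locally uniform on the interior points where $K>0$:*

$$
f_n\to f=\min\Big\{bx,\ \frac{K}{C+\nu cD}\Big\},\qquad p_n\to \frac Df,\qquad z_n\to \frac Ef .
$$

*In particular, (5) holds there, and $K\ge\chi D>0$.*

*Proof.* Work on a compact interval on which $K>0$. There $D>0$ and $f_n\ge\rho>0$ for large $n$. By (A1), the bounded function $Y_n=E_np_n-D_nz_n$ satisfies

$$
\varepsilon_nY_n'=-f_nY_n+\varepsilon_n(z_nW'-\mu p_n).
$$

So $Y_n\to0$ uniformly away from the left end. Hence $z_n=(E/D)p_n+o(1)$ and $G_n+C=(K/D)p_n+o(1)$. Lemma 1 then gives $f_np_n=H(s,p_n)+o(1)$, where

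$$
H(s,p)=\min\Big\{bxp,\ \frac{Kp/D-C}{\nu c}\Big\}.
$$

The function $H$ increases in $p$ with slope bounded away from zero. It equals $D$ at $P=D/f$, which is Lipschitz in $s$. By (A1),

$$
\varepsilon_n(p_n-P)'=-\big[H(s,p_n)-H(s,P)\big]+o(1).
$$

The barrier argument, applied from above and from below, gives $p_n\to P$ uniformly away from the left end. The other two limits follow, as does $G_n+C\to K/f$. Passing to the limit in (A1) and (A6) gives (5). The last inequality is (A8). *Q.E.D.*

*Proof of Theorem 2.* If $W$ is strictly convex, then $m'$ is strictly decreasing and nonnegative, so $m$ is strictly increasing. If also $\nu m(\underline s)\ge1$, then $(\nu m-1)W'$ is strictly increasing, and so is $\psi$. Now fix any limit from Theorem 1.

**Step 1: the sign pattern.** We use two consequences of Theorem 1(ii) and (iii).

(a) If $\psi>0$ on $(s,\alpha)$, then $K>0$ there. Otherwise, by (ii), $K$ is negative at some point of $(s,\alpha)$. By (iii) it then keeps decreasing, contrary to $K(\alpha)=0$.

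(b) If $K(s)\ge0$ at an interior point and $\psi<0$ on $[s,t)$, then $K$ is positive and increasing on $(s,t]$. Indeed, (ii) makes $K$ positive just to the right of $s$, and (iii) then applies.

If $\psi(\alpha)\le0$, then (b) and $K(\alpha)=0$ force $K<0$ throughout the interior. Set $\hat s=\alpha$.

If $\psi(\alpha)>0$, let $s^\circ$ be the zero of $\psi$, or $\underline s$ if there is none. Set

$$
\hat s=\inf\{s\in I:\ K>0\text{ on }(s,\alpha)\}.
$$

By (a), $\hat s\le s^\circ<\alpha$. If $K(s)\ge0$ at some interior $s<\hat s$, then (a) and (b) give $K>0$ on $(s,\alpha)$, contrary to the definition of $\hat s$. So $K<0$ on $(\underline s,\hat s)$. This proves the sign pattern and (i).

**Step 2: uniqueness.** Let $\psi(\alpha)>0$. In the variable $x$, system (5) reads

$$
\frac{dK}{dx}=\psi+rC-\nu m'D-r\max\Big\{\frac{K}{bx},\ C+\nu cD\Big\},
$$

$$
\frac{dD}{dx}=W'-r\max\Big\{\frac{D}{bx},\ \frac{(C+\nu cD)D}{K}\Big\}.
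$$

Consider a solution that vanishes at $x=0$ and has $K\ge\chi D>0$. Put $k=\min\{bC,\psi(\alpha)/2\}$. For small $x$, wherever $K<kx$ we have

$$
\frac{dK}{dx}=\psi-\nu(rc+m')D>k .
$$

Hence $K\ge kx$ for small $x$.

Take two such solutions, and put $u=|K_1-K_2|$ and $v=|D_1-D_2|$. The first right-hand side is nonincreasing in $K$ and uniformly Lipschitz in $D$. The second is nonincreasing in $D$. Changing $K_1$ to $K_2$ at $D=D_2$ changes it by at most

$$
\frac{r(C+\nu cD_2)D_2}{K_1K_2}\,u\le\frac{r(C+\nu cD_2)}{\chi k}\,\frac ux .
$$

So, for some constant $A$ and almost every small $x$,

$$
\frac{du}{dx}\le Av,\qquad \frac{dv}{dx}\le \frac{Au}{x}.
$$

Let $v^*(x)=\max_{[0,x]}v$. Integrating gives $u\le Axv^*$, and then $v^*\le A^2xv^*$. Thus the solutions agree near $x=0$. The system is locally Lipschitz where $x,K,D>0$, so they continue to agree as long as $K>0$.

By Claim A2, every limit is such a solution on its own interval $(\hat s,\alpha)$. If two limits had tipping points $\hat s_1>\hat s_2$, continuity would give $0=K_1(\hat s_1)=K_2(\hat s_1)>0$. Hence $\hat s$ is common to all limits, and (iii) follows.

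**Step 3: bounds.** If $\hat s<\alpha$, Theorem 1(iii) gives

$$
0\le K(\hat s)=-\int_{\hat s}^\alpha K'<\int_{\hat s}^\alpha\psi .
$$

Suppose $\hat s$ is interior and $\psi(\hat s)\ge0$. Just to the right of $\hat s$ we have $K<bxC$, so (5) gives

$$
K'=\nu(rc+m')D-\psi\le A'K
$$

for a constant $A'$. Since $K(\hat s)=0$, Gronwall's inequality gives $K\le0$ there, a contradiction. This proves (ii).

**Step 4: uniformity over equilibria.** If no $\rho$ and $\varepsilon_0$ worked for $Q$, there would be equilibria with $\varepsilon_n\to0$ violating the stated inequalities for $\rho=1/n$. A convergent subsequence would contradict Theorem 1(i) and Steps 1 and 2.

For the statement about skill paths that follows the theorem, let $\hat s<s_1<s_0<\alpha$ and take a small $d>0$. For small $\varepsilon$, the drift is at least some $\rho>0$ on $[s_1,\alpha-d]$. Over any fixed time interval, the oscillation of $\sqrt{2\varepsilon}B$ is less than $\min\{d,s_0-s_1\}$ with probability tending to one. On that event, the path from $s_0$ stays above $s_1$, reaches $\alpha-d$ by time $(\alpha+d)/\rho$, and remains above $\alpha-2d$ afterwards. The argument below $\hat s$ is symmetric. *Q.E.D.*

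*Proof of Corollary 1.* (i) In every limit, $D=rV-W$ is negative on $(\underline s,\hat s)$ and positive on $(\hat s,\alpha)$. Under a single firm, skill rises below $s^*$ and falls on $(s^*,\alpha)$, so $rV-W$ is positive in the first range and negative in the second. Comparing signs gives the claim.

(ii) Raising the standard leaves $\psi$ and (5) unchanged and weakly raises $\underline M$ and $\chi$. So Theorem 2 applies to the new market. By Step 2 of its proof, the new $K$ agrees with the old one as long as both are positive. The old one is positive on $(\hat s,\alpha)$, so the new one has no interior zero. *Q.E.D.*

*Proof of Theorem 3.* Step 1 of the proof of Theorem 2 and the integral bound in Step 3 use only $K(\alpha)=0$ and Theorem 1(ii) and (iii). These properties are preserved when $(K,\psi)$ is replaced by $(-K,-\psi)$. Since $-\psi$ is strictly increasing, the same argument gives the sign pattern.

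If $\psi(\alpha)<0$, it also gives $\tilde s\le s^\circ<\alpha$ and $\int_{\tilde s}^\alpha\psi<0$. When $\int_{\underline s}^\alpha\psi\ge0$, the last inequality forces $\tilde s>\underline s$. Then $s^\circ$ is a zero of $\psi$, and $\psi(\tilde s)\ge0$. *Q.E.D.*

*Proof of Proposition 2.* Write $\xi=p/\eta$, $M_j=m-cf_j$, and $\bar f=\sum_k\sigma_kf_k$.

(i) If $q\ge c$, the product in (A3) is strictly increasing where it is positive, so every firm chooses $bx$. Suppose instead that $q<c$. The derivative $\partial u_j/\partial f_j$ has the sign of

$$
\xi\big[(1-\sigma_j)M_j+q(f_j-\bar f)\big]-(c-q).
$$

In an asymmetric equilibrium, let firm $i$ have the largest drift and firm $j$ the smallest, with $d=f_i-f_j>0$. The displayed expression is nonnegative for $i$ and nonpositive for $j$. Subtracting, and using $\sigma_i=\sigma_je^{\xi d}$, gives

$$
(c-q)d\le\sigma_jM_j-\sigma_iM_i=\sigma_j\big[cd-(e^{\xi d}-1)M_i\big]<\sigma_j\,d\,(c-\xi M_i). \tag{A10}
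$$

Since $\sigma_j\le1/N$, it follows that $0<N(c-q)<c-\xi\underline M$. With $z=Nq-c$, we obtain

$$
z>(N-2)c+\xi\underline M\ge(N-1)\xi\underline M=\nu\underline M\,p .
$$

This contradicts (A2) when $\nu\underline M\ge\bar\theta$.

(ii) Below $\tilde s$, Claim A2 and (A1) give $D'=rD/f-W'$ and $E'=rE/f-\mu$. Both $D$ and $E$ vanish at $\tilde s$. Hence $D(s)$ and $E(s)$ are the integrals of $W'(t)$ and $\mu(t)$ over $t\in[s,\tilde s]$ against the same positive weight $\exp(-\int_s^t r/f)$.

As $s\uparrow\tilde s$, it follows that $E/D\to\mu(\tilde s)/W'(\tilde s)$. Also $f\to0$. Because $\psi(\tilde s)\ge0$,

$$
\mu+\frac{mW'}{\eta}\ge rc>\frac{2mW'}{\eta}\quad\text{at }\tilde s,
$$

so the limit of $E/D$ exceeds $m(\tilde s)/\eta$. For $s$ slightly below $\tilde s$ and large $n$, the symmetric equilibrium is therefore interior and satisfies $z>\xi M$.

Firm 1's first-order condition is $\xi\sigma_2[m-(c-q)f_1-qf_2]=c-q$. At the symmetric equilibrium it gives $c-q=\xi M/2>0$. Implicit differentiation shows that the best response $\mathcal B$ has slope

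$$
\frac{c-2q}{2(c-q)}=-\frac{z}{\xi M}<-1 .
$$

The map $\mathcal B$ is single-valued and continuous. Thus $\mathcal B(\mathcal B(f))>f$ just above the symmetric equilibrium, while $\mathcal B(\mathcal B(bx))\le bx$. So $\mathcal B\circ\mathcal B$ has a larger fixed point $f_1$. The pair $(f_1,\mathcal B(f_1))$ is an equilibrium, and it is asymmetric because the symmetric one is unique. By (A10), the firm with the smaller drift earns more. *Q.E.D.*

*Proof of Proposition 3.* At a symmetric profile $(f,\omega)$, the derivatives of a firm's payoff in its own bonus and drift are $N^{-2}$ times

$$
\nu(M-\omega)-N\qquad\text{and}\qquad \nu V'(M-\omega)+J'-Nc .
$$

The bracket in (A3) now also subtracts $\omega_j$. It remains affine, and $\sigma_j$ is jointly log-concave in $(f_j,\omega_j)$. So the first-order conditions are sufficient whenever $M-\omega>0$.

(i) Since $M\le M^*=N/\nu$, the first derivative is negative for $\omega>0$ and nonpositive at $\omega=0$. Hence no bonus is paid, and the remaining condition is that of Lemma 1.

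(ii) Let $f=bx$ and $\omega=m-cbx-M^*\ge0$. Then $J=M^*/r$ is constant, and the worker receives revenue less $M^*$. Her value is affine in skill, with $V'=c+\kappa/(r+b)$. The first derivative is zero, and the second is $N(V'-c)>0$. So no firm gains by deviating. *Q.E.D.*
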